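\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lb}{\mathbb{L}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\XS}{\underline{\Xc}}
\newcommand{\US}{\underline{\Uc}}
\newcommand{\ZS}{\underline{\Zc}}
\newcommand{\ux}{\underline{x}}
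\newcommand{\uu}{\underline{u}}
\newcommand{\uz}{\underline{z}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\term}[1]{\textbf{\textit{#1}}}

\title{The stochastic echo state theorem by a single contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the stochastic echo state theorem of Ortega and Rossmannek, in a corrected form. The state map is shown to be a contraction on a weighted $L^p$-space of adapted processes. Existence, causality, integrability and uniqueness of the solution follow from this one estimate, as does an error bound that yields continuity in the input. The argument also removes a factor $2^{1-p}$ from the bound on the contraction rate. The correction is unavoidable: explicit examples show that both the uniqueness and the $W_p$-continuity in the original statement can fail. Uniqueness is proved among the solutions that are causal with respect to a contractive hidden input. Continuity is proved in general for the weak topology and for Wasserstein distances of order below $p$, and for $W_p$ itself whenever the input-generating filter is time-invariant or the system grows at most linearly.
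\end{abstract}

\noindent\textbf{Keywords:} state-space system, echo state property, fading memory, iterated random functions, Wasserstein distance.

\section{Introduction}

A model for a time series driven by random covariates should determine the joint law of the covariates and the response. If the model is a recursion that has been running since the infinite past, there is no initial value from which to compute that law. One has to prove that it exists, that it is unique, and that it is stable under perturbations of the covariates. This paper gives a short proof of these facts for recursions that contract on average.

Let $f\colon\Xc\times\Uc\to\Xc$ be a continuous \term{state map}, and let time run through $\Z_-=\{\dots,-2,-1\}$. For a state sequence $\ux$ and an input sequence $\uu$, put
\[
F(\ux,\uu)_t=f(x_{t-1},u_t),\qquad \Fc(\ux,\uu)=(F(\ux,\uu),\uu).
\]
The system has the \term{echo state property} \cite{Jaeger} if the equation $\ux=F(\ux,\uu)$ is uniquely solvable for each $\uu$. For a random input with law $\Xi$, one looks instead for a \term{stochastic solution}: a probability measure with input marginal $\Xi$ that is fixed by the push-forward $\Fc_*$.

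Building on \cite{MO}, Ortega and Rossmannek \cite{OR} considered inputs $V(Z)$, where $V$ is a causal filter and the hidden input $Z$ has independent entries. They assumed that $f$ contracts in conditional $p$-th mean, given the past of $Z$. Their \term{stochastic echo state theorem} asserts that there is exactly one causal stochastic solution with a finite weighted $p$-th moment, and that it depends $W_p$-continuously on $\Xi$. Their proof takes place on spaces of measures, where $\Fc_*$ need not be a contraction. It uses a tailored fixed point theorem, two moment recursions, a transfer theorem, a closedness lemma for causal measures, and a second convergence argument for the hidden inputs.

We iterate processes instead of measures. With the input $U$ held fixed, the map $Y\mapsto F(Y,U)$ is a contraction on a complete space of adapted processes. Causality and integrability are part of the definition of that space, so the fixed point has them automatically. None of the tools just listed is needed, and the range of contraction rates grows from $\kappa<2^{1-p}|w|^{-1}$ to $\kappa<|w|^{-1}$, where $|w|$ is the decay ratio of the weights.

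\emph{We do not prove the statement of \cite{OR} word for word, because two of its clauses are false} (Proposition~\ref{prop:false}). Theorem~\ref{thm:main} contains the existence clause in full and amends the other two.
\begin{itemize}
\item In \cite{OR}, causality and contractivity may refer to different hidden inputs that generate the same law $\Xi$. This allows a second solution, even on compact spaces. We require that both refer to the same hidden input, which is no restriction if $V$ is injective.
\item Continuity can fail for $W_p$. We prove it without further hypotheses for the weak topology and for $W_r$ with $r<p$. We prove it for $W_p$ if $V$ is time-invariant, and for arbitrary $V$ under a growth or compactness condition.
\end{itemize}

The ideas behind the proof are classical. Picard iteration on adapted processes is the standard way to solve stochastic differential equations. Backward iteration of independent random maps that contract on average is developed in \cite{Letac,DF,WS}; see \cite{FMP} and \cite[Lemma~B.1]{Wu} for recent versions. The closest result to ours, apart from \cite{OR}, is due to Debaly and Truquet \cite[Theorem~2]{DT}. Under contraction in conditional mean, they construct an adapted solution by backward iteration and prove that it is pathwise unique. That theorem assumes moments bounded uniformly in time, and it does not address solutions in law or continuity in the input law. Here we put the weights of \cite{OR} into the metric, so that one contraction estimate handles all three points. The sequel \cite{OR2} goes in another direction, studying almost sure solutions and fading memory without contractivity. No result from these papers is used below.

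Section~\ref{sec:prelim} fixes the setting, Section~\ref{sec:result} states the theorem, Section~\ref{sec:proof} proves it, and Section~\ref{sec:conclusion} concludes. The appendices contain the counterexamples and the proof of a remark; the proof of the theorem does not depend on them.

\section{Preliminaries}\label{sec:prelim}

The setting is that of \cite{OR}. An exponent $p\in[1,\infty)$ is fixed throughout.

\subsection{Generation of inputs}

Let $\Zc$ and $\Uc$ be Polish spaces, and give $\ZS=\Zc^{\Z_-}$ and $\Uc^{\Z_-}$ the product topologies. Let $V\colon\ZS\to\Uc^{\Z_-}$ be continuous and \term{causal}, so that
\[
V(\uz)_t=V_t(z_{<t},z_t),\qquad z_{<t}=(z_s)_{s<t},
\]
for continuous maps $V_t$. The range $\US=V(\ZS)$ is assumed Polish, and $d_{\US}$ is a metric for its topology. A \term{hidden input} is a $\ZS$-valued random variable $Z$ with independent entries. It \term{generates} the law of $V(Z)$. On every sequence space, $T$ denotes the shift $(T\uz)_t=z_{t-1}$, which deletes the last entry. The filter is \term{time-invariant} if $V\circ T=T\circ V$.

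\subsection{Sequence spaces}

Let $(\Xc,d)$ be a complete separable metric space, let $x_*\in\Xc$, and let $\ux^0$ be the constant sequence with value $x_*$. Fix monotone weights $w_t\in(0,1)$ with $\sum_t w_t=1$ and
\[
|w|:=\sup_{n\geq1}\sup_{t\leq-1}(w_t/w_{t-n})^{1/n}<\infty .
\]
In particular, $w_t\leq|w|\,w_{t-1}$. Define
\[
d_{\XS}(\ux,\ux')=\sum_{t\leq-1}w_t\,d(x_t,x_t'),\qquad
\XS=\{\ux\in\Xc^{\Z_-}: d_{\XS}(\ux,\ux^0)<\infty\}.
\]
The Borel $\sigma$-algebra of $\XS$ is generated by the coordinates. Indeed, the coordinates are continuous, $\XS$ is separable, and each $d_{\XS}(\cdot,\ux)$ is a measurable function of the coordinates. The product $\XS\times\US$ carries the metric $d_{\XS}+d_{\US}$. We keep the standing assumption of \cite{OR}.

\begin{assumption}\label{ass}
$F$ maps $\XS\times\US$ continuously into $\XS$.
\end{assumption}

\subsection{Wasserstein spaces}

Let $(\Yc,d_{\Yc})$ be a separable metric space, $y_0\in\Yc$, and $r\geq1$. We write $P_r(\Yc)$ for the Borel probability measures that integrate $d_{\Yc}(\cdot,y_0)^r$. The \term{Wasserstein distance} $W_r(\nu,\nu')$ is the infimum of $(\E\,d_{\Yc}(Y,Y')^r)^{1/r}$ over all couplings $Y\sim\nu$, $Y'\sim\nu'$. It is a metric on $P_r(\Yc)$ with the following property \cite[Definition~6.8 and Theorem~6.9]{Villani}; if $\Yc$ is incomplete, apply the reference to its completion.
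\begin{itemize}
\item[(W)] For $\nu_k,\nu\in P_r(\Yc)$, we have $W_r(\nu_k,\nu)\to0$ if and only if $\nu_k\to\nu$ weakly and $d_{\Yc}(\cdot,y_0)^r$ is uniformly integrable with respect to $(\nu_k)_k$.
\end{itemize}

\section{The stochastic echo state property}\label{sec:result}

We first recall the hypotheses on the input. We then describe the class of solutions, state the theorem, and compare it with the original.

\subsection{Contractive and bounded inputs}

\begin{definition}
Let $\kappa\in(0,1)$ and $C>0$. A hidden input $Z$ is \term{$\kappa$-contractive} if, for all $t\leq-1$ and $x,x'\in\Xc$, almost surely
\begin{equation}\label{eq:contr}
\E\big[d\big(f(x,V(Z)_t),f(x',V(Z)_t)\big)^p\,\big|\,Z_{<t}\big]\leq\kappa\,d(x,x')^p .
\end{equation}
The set $\Mc_p^{C,\kappa}$ consists of the laws $\Xi\in P_p(\US)$ that are generated by some $\kappa$-contractive hidden input and are \term{$C$-bounded}, meaning that
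\begin{equation}\label{eq:bounded}
\sum_{t\leq-1}w_t\int d(f(x_*,u_t),x_*)^p\,\Xi(d\uu)\leq C .
\end{equation}
\end{definition}

\subsection{The main result}

\begin{definition}
A \term{causal pair} $(X,Z)$ consists of an $\XS$-valued random variable $X$ and a hidden input $Z$ such that, for each $t\leq-2$, the past $(X_s,Z_s)_{s\leq t}$ is independent of $(Z_s)_{s>t}$. For $\Xi\in P_p(\US)$, let $\Pc^{\Xi}$ be the set of laws of $(X,V(Z))$, where $(X,Z)$ is a causal pair, $Z$ generates $\Xi$, and
\begin{equation}\label{eq:moment}
\sum_{t\leq-1}w_t\,\E\,d(X_t,x_*)^p<\infty .
\end{equation}
Let $\Pc^{\Xi}_\kappa\subseteq\Pc^{\Xi}$ consist of those laws for which the pair can be chosen with $Z$ $\kappa$-contractive.
\end{definition}

By Jensen's inequality, $\Pc^\Xi\subseteq P_p(\XS\times\US)$. Thus $\Pc^\Xi$ is the class denoted by $P^{\Xi}\cap P^{V\text{-causal}}\cap P_p^{\underline{w}}(\XS\times\US)$ in \cite{OR}. The theorem stated there makes two assertions for $\kappa<2^{1-p}|w|^{-1}$.
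\begin{itemize}
\item[(A)] For each $\Xi\in\Mc_p^{C,\kappa}$, the map $\Fc_*$ has exactly one fixed point in $\Pc^\Xi$.
\item[(B)] This fixed point is a continuous function from $(\Mc_p^{C,\kappa},W_p)$ to $(P_p(\XS\times\US),W_p)$.
\end{itemize}
We prove the following version, in which $\mu_n^\Xi=\Fc_*^n(\delta_{\ux^0}\otimes\Xi)$.

\begin{theorem}[\textbf{Stochastic echo state theorem}]\label{thm:main}
Let $C>0$ and $0<\kappa<|w|^{-1}$. Put $q=(\kappa|w|)^{1/p}$ and $R=C^{1/p}/(1-q)$, and let $\Xi\in\Mc_p^{C,\kappa}$.
\begin{enumerate}[\upshape(i)]
\item The map $\Fc_*$ has a fixed point $\mu^\Xi\in\Pc^\Xi_\kappa\subseteq\Pc^\Xi$, and
\begin{equation}\label{eq:rate}
W_p(\mu_n^\Xi,\mu^\Xi)\leq Rq^n\qquad\text{for all }n\geq0 .
\end{equation}
\item There is no other fixed point in $\Pc^\Xi_\kappa$. If $V$ is injective, there is no other in $\Pc^\Xi$.
\item Let $\Xi_k\in\Mc_p^{C,\kappa}$ converge to $\Xi$ in $W_p$. Then $\mu^{\Xi_k}\to\mu^\Xi$ weakly, and in $W_r$ for every $r\in[1,p)$. The convergence holds in $W_p$ under any one of these conditions:
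\begin{enumerate}[\upshape(a)]
\item $V$ is time-invariant;
\item $\US$ is compact;
\item there are $c>0$ and $\uu^0\in\US$ such that, on $\XS\times\US$,
\[
d_{\XS}(F(\ux,\uu),\ux^0)\leq c\,\big(1+d_{\XS}(\ux,\ux^0)+d_{\US}(\uu,\uu^0)\big).
\]
\end{enumerate}
\end{enumerate}
\end{theorem}

In particular, (A) and (B) hold as stated, and for the larger range of $\kappa$, if $V$ is injective and time-invariant. Condition (c) holds if $\Xc$ is bounded. More generally, it follows from the bound $d(f(x,u),x_*)\leq c(1+d(x,x_*))$, which is the criterion offered in \cite{OR} for Assumption~\ref{ass}. The next result, proved in Appendix~\ref{app:false}, shows that the qualifications in (ii) and (iii) cannot be dropped.

\begin{proposition}\label{prop:false}
Fix any $p\geq1$, any weights $w$, and any $\kappa\in(0,|w|^{-1})$, and let $C=1$.
\begin{enumerate}[\upshape(i)]
\item There is a system satisfying Assumption~\ref{ass}, with $\Xc,\Uc,\Zc$ compact and $V$ time-invariant, for which the uniqueness in {\upshape(A)} fails.
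\item There is a system satisfying Assumption~\ref{ass} for which {\upshape(A)} holds and {\upshape(B)} fails.
\end{enumerate}
\end{proposition}

\begin{remark}\label{rem:lip}
Assertion (A) does hold for arbitrary $V$ when \eqref{eq:contr} comes from Lipschitz constants. In Theorem~\ref{thm:main}, suppose that $f(\cdot,u)$ is $\ell(u)$-Lipschitz for a Borel function $\ell\geq0$, and that some hidden input generating $\Xi$ satisfies $\E[\ell(V(Z)_t)^p\mid Z_{<t}]\leq\kappa$ for all $t$. Then $\mu^\Xi$ is the only stochastic solution for $\Xi$ that satisfies \eqref{eq:moment}, causal or not; see Appendix~\ref{app:lip}. The contractivity conditions given in \cite{OR} for GARCH models and state-affine systems are of this type.
\end{remark}

\section{Proof of the stochastic echo state theorem}\label{sec:proof}

The proof rests on Lemma~\ref{lem:contraction}. A second lemma is needed only for the $W_p$-convergence in part (iii).

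\subsection{A contraction on adapted processes}

Let $(X,Z)$ be a causal pair such that $Z$ is $\kappa$-contractive and generates $\Xi\in\Mc_p^{C,\kappa}$. Put $U=V(Z)$ and $\Gc_t=\sigma(X_s,Z_s:s\leq t)$. For $\Xc$-valued processes $Y,Y'$, define
\[
\rho(Y,Y')=\Big(\sum_{t\leq-1}w_t\,\E\,d(Y_t,Y_t')^p\Big)^{1/p}.
\]
Let $\Lb$ be the set of $(\Gc_t)$-adapted processes $Y$ with $\rho(Y,\ux^0)<\infty$, modulo almost sure equality. It is a weighted $\ell^p$-sum of the complete metric spaces $L^p(\Gc_t;\Xc)$, so $(\Lb,\rho)$ is complete.

Jensen's inequality gives $\E\,d_{\XS}(Y,Y')^p\leq\rho(Y,Y')^p$. Hence each $Y\in\Lb$ is, up to a null set, an $\XS$-valued random variable, and
\begin{equation}\label{eq:coupling}
W_p\big(\law(Y,U),\law(Y',U)\big)\leq\rho(Y,Y')\qquad\text{for }Y,Y'\in\Lb .
\end{equation}
Define $\Phi Y=F(Y,U)$, so that $\law(\Phi Y,U)=\Fc_*\law(Y,U)$.

\begin{lemma}\label{lem:contraction}
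The map $\Phi$ is a $q$-contraction of $\Lb$ into itself, and $\rho(\Phi\ux^0,\ux^0)\leq C^{1/p}$.
\end{lemma}

\begin{proof}
Let $\theta_t$ be the law of $Z_t$. Since $Z_t$ is independent of $Z_{<t}$, condition \eqref{eq:contr} says that almost surely
\[
\int d\big(f(x,V_t(Z_{<t},z)),f(x',V_t(Z_{<t},z))\big)^p\,\theta_t(dz)\leq\kappa\,d(x,x')^p .
\]
One null set serves for a countable dense set of pairs $(x,x')$, and then for all pairs by Fatou's lemma and the continuity of $f$.

Let $Y,Y'\in\Lb$. The triple $(Y_{t-1},Y'_{t-1},Z_{<t})$ is $\Gc_{t-1}$-measurable, hence independent of $Z_t$. Integrating over $Z_t$ first, and then using $w_t\leq|w|\,w_{t-1}$, we obtain
\[
\begin{split}
\rho(\Phi Y,\Phi Y')^p
&=\sum_{t\leq-1}w_t\,\E\,d\big(f(Y_{t-1},U_t),f(Y'_{t-1},U_t)\big)^p\\
&\leq\kappa\sum_{t\leq-1}w_t\,\E\,d(Y_{t-1},Y'_{t-1})^p
\leq\kappa|w|\,\rho(Y,Y')^p .
\end{split}
\]
The bound on $\rho(\Phi\ux^0,\ux^0)$ is \eqref{eq:bounded}. It follows that $\rho(\Phi Y,\ux^0)\leq q\rho(Y,\ux^0)+C^{1/p}<\infty$. Since $V$ is causal, $\Phi Y$ is adapted, and so $\Phi Y\in\Lb$.
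\end{proof}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Choose a $\kappa$-contractive hidden input $Z$ that generates $\Xi$, and apply Lemma~\ref{lem:contraction} to the causal pair $(\ux^0,Z)$. Banach's fixed point theorem gives $S\in\Lb$ with $\Phi S=S$ and $\rho(\Phi^n\ux^0,S)\leq Rq^n$. Then $\mu^\Xi=\law(S,U)$ is fixed by $\Fc_*$, and \eqref{eq:rate} follows from \eqref{eq:coupling}. As an element of $\Lb$, the process $S$ satisfies \eqref{eq:moment} and is adapted to the filtration of $Z$. So $(S,Z)$ is a causal pair, and $\mu^\Xi\in\Pc_\kappa^\Xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $\mu\in\Pc^\Xi_\kappa$ be a fixed point. Represent it by a causal pair $(X,Z)$ with $Z$ $\kappa$-contractive, and apply Lemma~\ref{lem:contraction} to this pair. Both $X$ and $\ux^0$ belong to $\Lb$, so
\[
W_p(\mu,\mu_n^\Xi)=W_p(\Fc_*^n\mu,\mu_n^\Xi)\leq\rho(\Phi^nX,\Phi^n\ux^0)\leq q^n\rho(X,\ux^0)\longrightarrow0 .
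\]
By \eqref{eq:rate}, $\mu=\mu^\Xi$.

A continuous injection between Polish spaces maps Borel sets to Borel sets \cite[Theorem~15.1]{Kechris}. If $V$ is injective, all hidden inputs generating $\Xi$ therefore have the same law, namely $A\mapsto\Xi(V(A))$. They are then all $\kappa$-contractive, and $\Pc^\Xi=\Pc^\Xi_\kappa$.
\end{proof}

For part (iii), write $\Fc^n(\ux^0,\uu)=(g_n(\uu),\uu)$. The maps $g_n\colon\US\to\XS$ are continuous by Assumption~\ref{ass}, and $\mu_n^\Xi$ is the image of $\Xi$ under $\uu\mapsto(g_n(\uu),\uu)$.

\begin{lemma}\label{lem:growth}
Under any of the conditions {\upshape(a)--(c)}, there are $\uu^0\in\US$ and constants $c_n$ such that $d_{\XS}(g_n(\uu),\ux^0)\leq c_n(1+d_{\US}(\uu,\uu^0))$ for all $\uu\in\US$.
\end{lemma}

\begin{proof}
Under (c), use induction on $n$. Under (b), the continuous map $g_n$ is bounded. We show that it is bounded under (a) as well. The map $H=g_n\circ V$ commutes with $T$, because $V$ and $F$ do and $T\ux^0=\ux^0$. Fix $\uz^0\in\ZS$. As $H$ is continuous for the product topology, there are $N$ and $M$ such that $d_{\XS}(H(\uz),\ux^0)\leq M$ whenever $\uz$ and $\uz^0$ share their last $N$ entries. Every element of $\ZS$ equals $T^N\uz$ for some such $\uz$, and
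\[
d_{\XS}(H(T^N\uz),\ux^0)=d_{\XS}(T^NH(\uz),\ux^0)\leq|w|^NM.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
For fixed $n$, continuity of $g_n$ gives $\mu_n^{\Xi_k}\to\mu_n^\Xi$ weakly. By \eqref{eq:rate}, every bounded $1$-Lipschitz function $\varphi$ therefore satisfies
\[
\limsup_{k\to\infty}\Big|\int\varphi\,d\mu^{\Xi_k}-\int\varphi\,d\mu^{\Xi}\Big|\leq2Rq^n .
\]
Since $n$ is arbitrary, $\mu^{\Xi_k}\to\mu^\Xi$ weakly. The $p$-th moments of the $\Xi_k$ are bounded, and so are those of the $\mu^{\Xi_k}$, by \eqref{eq:rate} with $n=0$. Lower powers of the distance are thus uniformly integrable, and (W) gives convergence in $W_r$ for $r<p$.

Under (a), (b) or (c), Lemma~\ref{lem:growth} carries the uniform integrability of the $p$-th power of the distance from $(\Xi_k)_k$ to $(\mu_n^{\Xi_k})_k$. Hence $W_p(\mu_n^{\Xi_k},\mu_n^\Xi)\to0$ for each $n$, by (W). Now \eqref{eq:rate} gives $\limsup_kW_p(\mu^{\Xi_k},\mu^\Xi)\leq2Rq^n$ for every $n$.
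\end{proof}

\section{Conclusion}\label{sec:conclusion}

On the space of adapted processes, the two hypotheses of the stochastic echo state theorem become those of Banach's theorem. Condition \eqref{eq:contr} makes $\Phi$ a contraction, and condition \eqref{eq:bounded} bounds its first step. The resulting solution satisfies the state equation almost surely, and the usual error bound is uniform in the input, which gives continuity.

The proof also explains the two amendments. The contraction estimate needs the states to be independent of the hidden variable that is being averaged over. Continuity in $W_p$ needs the finite iterates to preserve uniform integrability. The counterexamples below violate exactly these two requirements.

\appendix

\section{Necessity of the amendments}\label{app:false}

This appendix proves Proposition~\ref{prop:false}.

\subsection{Two causal solutions for one input}

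We generate the same independent input in two ways. In the second, the hidden past reveals part of the next input. This phenomenon is familiar from non-invertible moving averages, and the use of Haar measure follows the uniform solution of Tsirelson's equation \cite{Yor,YY}.

Choose an integer $m\geq2^p/\kappa$, and let $K=(\Z/m\Z)^{\N}$ be the compact group of infinite words under letterwise addition. For $x\neq x'$, put $d(x,x')=2^{-j}$, where $j\geq0$ is the length of their longest common prefix. Let $\sigma\colon K\to K$ delete the first letter, and let $\iota\colon K\to K$ prepend the letter $0$. Take $\Xc=\Uc=K$, $\Zc=K\times K$, $x_*=0$, and
\[
f(x,u)=\begin{cases}\sigma(x-u)&\text{if $x$ and $u$ have the same first letter,}\\0&\text{otherwise,}\end{cases}
\]
\[
V\big((a_s,b_s)_s\big)_t=a_t+b_{t-1}-\iota(b_t).
\]
The map $f$ is continuous because the two cases define clopen sets. The filter $V$ is continuous, causal and time-invariant, with compact range $\US=K^{\Z_-}$. Since $d\leq1$, the space $\XS$ is $K^{\Z_-}$ with the product topology. So Assumption~\ref{ass} holds, every input law is $1$-bounded, and all moment conditions are satisfied.

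Let $B=(B_t)_t$ have independent entries, each uniform on $K$, and let $\Xi$ be its law.

\emph{The input is admissible.} The hidden input $Z_t=(B_t,0)$ has $V(Z)=B$. Let $x\neq x'$. If their first letters agree, then $d(f(x,B_t),f(x',B_t))$ equals $2d(x,x')$ with probability $1/m$ and vanishes otherwise. If their first letters differ, then this distance is at most $1=d(x,x')$ and vanishes outside an event of probability $2/m$. In both cases,
\[
\E\,d(f(x,B_t),f(x',B_t))^p\leq\frac{2^p}{m}\,d(x,x')^p\leq\kappa\,d(x,x')^p .
\]
As $B_t$ is independent of $Z_{<t}$, this is \eqref{eq:contr}. Hence $\Xi\in\Mc_p^{1,\kappa}$, and Theorem~\ref{thm:main}(i) gives a fixed point $\mu^\Xi=\law(S,B)\in\Pc^\Xi$, where $S$ is adapted to the filtration of $B$.

\emph{A second solution.} The hidden input $Z'_t=(0,B_t)$ produces $U'=V(Z')$ with
\[
U'_t=B_{t-1}-\iota(B_t).
\]
Conditionally on $(B_s)_{s\geq t}$, the word $U'_t$ is uniform, whereas $(U'_s)_{s>t}$ is determined. So the $U'_t$ are independent and uniform, and $Z'$ also generates $\Xi$. The words $B_{t-1}$ and $U'_t$ always have the same first letter, so
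\[
f(B_{t-1},U'_t)=\sigma(\iota(B_t))=B_t .
\]
Thus $\mu'=\law(B,U')$ is fixed by $\Fc_*$. The pair $(B,Z')$ is causal because the $B_t$ are independent. Hence $\mu'\in\Pc^\Xi$.

\emph{The solutions differ.} Consider the event that $x_{-2}$ and $u_{-1}$ have the same first letter. It has probability $1$ under $\mu'$. It has probability $1/m$ under $\mu^\Xi$, because $S_{-2}$ is independent of $B_{-1}$. This proves Proposition~\ref{prop:false}(i).\qed

\medskip
The affected step in \cite{OR} is in the first lemma of its Section~4.2, where one hidden input is replaced by another using a transfer theorem. The replacement preserves the law of $(X,V(Z))$, but the new pair need not be causal.

\subsection{Discontinuity at order $p$}

Take $\Xc=\Uc=\Zc=\R$, $x_*=0$, and
\[
f(x,u)=u^2,\qquad V(\uz)=(\dots,0,0,z_{-1}).
\]
Identify $\US$ with $\R$, with its usual metric. Then $F(\ux,u)=(\dots,0,0,u^2)$ satisfies Assumption~\ref{ass}. Since $f$ ignores the state, every hidden input is $\kappa$-contractive, and $\mu_1^\Xi$ is the only fixed point of $\Fc_*$ with input marginal $\Xi$. So (A) holds.

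The measures $\delta_0$ and
\[
\Xi_k=(1-k^{-2p})\delta_0+k^{-2p}\delta_k,\qquad k\geq1,
\]
belong to $\Mc_p^{1,\kappa}$, since the sum in \eqref{eq:bounded} equals $0$ and $w_{-1}$, respectively. The solution $\mu^{\delta_0}$ is the point mass at the origin. Therefore
\[
W_p(\Xi_k,\delta_0)=\frac1k\longrightarrow0,\qquad
W_p(\mu^{\Xi_k},\mu^{\delta_0})=\frac{w_{-1}k^2+k}{k^2}\geq w_{-1}>0 .
\]
This proves Proposition~\ref{prop:false}(ii).\qed

\medskip
The affected step in \cite{OR} is at the end of its Section~4.1, where the $n$-th iterates are taken to converge in $W_p$ whenever the inputs do. Continuity of the iterated map guarantees only weak convergence.

\section{Proof of Remark~\ref{rem:lip}}\label{app:lip}

Let $\mu=\law(X,U)$ be a fixed point of $\Fc_*$ with $U\sim\Xi$, and let $M<\infty$ be the sum in \eqref{eq:moment}. Write $(X^n,U)=\Fc^n(X,U)$ and $\Lambda_{n,t}=\prod_{j=0}^{n-1}\ell(U_{t-j})$. Then
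\[
d(X^n_t,g_n(U)_t)\leq\Lambda_{n,t}\,d(X_{t-n},x_*).
\]
The law of $\Lambda_{n,t}$ depends only on $\Xi$. We may therefore compute its moments using the hidden input in the remark, and successive conditioning gives $\E\,\Lambda_{n,t}^p\leq\kappa^n$. Also, $\E\,d(X_{t-n},x_*)^p\leq M/w_{t-n}\leq|w|^nM/w_t$. By the Cauchy--Schwarz inequality, for each $t$,
\[
\E\,d(X^n_t,g_n(U)_t)^{p/2}\leq\big((\kappa|w|)^nM/w_t\big)^{1/2}\longrightarrow0 .
\]
The law of $(X^n,U)$ is $\mu$ for every $n$, and the law of $(g_n(U),U)$ tends to $\mu^\Xi$ by \eqref{eq:rate}. Hence $\mu$ and $\mu^\Xi$ have the same finite-dimensional distributions, and so they coincide.\qed

\begin{thebibliography}{99}

\bibitem{DT} Z.~M. Debaly and L.~Truquet. Iterations of dependent random maps and exogeneity in nonlinear dynamics. \emph{Econometric Theory} 37 (2021). arXiv:1908.00845.

\bibitem{DF} P.~Diaconis and D.~Freedman. Iterated random functions. \emph{SIAM Review} 41 (1999), 45--76.

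\bibitem{FMP} B.~Figliaggi, E.~Matias and T.~Pereira. Stationary random iterations of Lipschitz maps: a generalized displacement condition for the existence of invariant structures. arXiv:2610.33829 (2026).

\bibitem{Jaeger} H.~Jaeger. The ``echo state'' approach to analysing and training recurrent neural networks. GMD Report 148, 2001.

\bibitem{Kechris} A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem{Letac} G.~Letac. A contraction principle for certain Markov chains and its applications. \emph{Contemporary Mathematics} 50 (1986), 263--273.

\bibitem{MO} G.~Manjunath and J.-P. Ortega. Transport in reservoir computing. \emph{Physica D} 449 (2023), 133744.

\bibitem{OR} J.-P. Ortega and F.~Rossmannek. State-space systems as dynamic generative models. arXiv:2404.08717 (2024).

\bibitem{OR2} J.-P. Ortega and F.~Rossmannek. Stochastic dynamics learning with state-space systems. arXiv:2508.07876 (2025).

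\bibitem{Villani} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem{Wu} W.~B. Wu. Geometric moment contraction for stochastic Nesterov acceleration. arXiv:2609.31303 (2026).

\bibitem{WS} W.~B. Wu and X.~Shao. Limit theorems for iterated random functions. \emph{Journal of Applied Probability} 41 (2004), 425--436.

\bibitem{YY} K.~Yano and M.~Yor. Around Tsirelson's equation, or: The evolution process may not explain everything. arXiv:0906.3442 (2009).

\bibitem{Yor} M.~Yor. Tsirel'son's equation in discrete time. \emph{Probability Theory and Related Fields} 91 (1992), 135--152.

\end{thebibliography}

\end{document}
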